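# A short proof of the Jackson-type estimates for a class of interpolation neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the Jackson-type inequalities of Cao, Zhang and He for feedforward neural networks with normalized exponential activation functions. The proof reduces to checking the sign of one sum, and it works for scattered nodes in any dimension. It covers all the parameter values of the original proofs, removes the exponential remainder terms, and lowers the constant in the bivariate inequality from 4 to 2. The accompanying theorems on exact interpolation are recovered from one further inequality.

*Keywords:* Neural networks; Interpolation; Modulus of continuity; Jackson-type inequality

## 1. Background and motivation

We begin with notation. Let $\rho$ be the Euclidean distance in $\mathbb R^d$, let $x_0,\dots,x_m$ $(m\ge1)$ be distinct nodes in a compact convex set $K\subset\mathbb R^d$, and let $f_0,\dots,f_m$ be real data. For a parameter $A>0$, the activation functions

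$$
g_j(x,A)=\frac{e^{-A\rho(x,x_j)}}{\sum_{i=0}^m e^{-A\rho(x,x_i)}},\qquad j=0,\dots,m,
$$

are positive and sum to 1. A combination $N_e(x,A)=\sum_j c_jg_j(x,A)$ that takes the value $f_i$ at every $x_i$ is an *exact interpolation network*. The *approximate interpolation network* is

$$
N_a(x,A)=\sum_{j=0}^m f_j\,g_j(x,A).
$$

When a target $f\in C(K)$ is given, we take $f_j=f(x_j)$ and write

$$
M=\max_K|f|,\qquad \omega(f,h)=\sup\{|f(x)-f(y)|:\ x,y\in K,\ \rho(x,y)\le h\}.
$$

The *uniform grid of order $n$* in a box is obtained by dividing every side into $n$ equal parts. It has $m+1=(n+1)^d$ nodes.

Llanas and Sainz [1] constructed approximate interpolation networks from sigmoidal functions. Cao, Zhang and He [2] used the functions $g_j$ instead, which makes $N_a$ a weighted mean of Shepard's type [3], and obtained the following rates of convergence.

**Theorem A** ([2, Theorems 3 and 4]). *Let $K$ be $[a,b]$ or $[a,b]\times[a',b']$, with the uniform grid of order $n$ as nodes. Let $f\in C(K)$ and $h=\operatorname{diam}(K)/n$. There is $A^*>0$ such that, for all $A>A^*$ and $x\in K$,*

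$$
|f(x)-N_a(x,A)|\le
\begin{cases}
2\omega(f,h)+2Mne^{-n}, & d=1,\\[2pt]
4\omega(f,h)+2M\big((n+1)^2-4\big)e^{-n}, & d=2.
\end{cases}
$$

With $p=b-a$ and $q=b'-a'$, the thresholds chosen in [2] are

$$
A^*=\frac{n^2}{p}\quad(d=1),\qquad
A^*=n^2\max\left\{\frac{3p+2q}{p^2},\frac{3q+2p}{q^2}\right\}\quad(d=2).\tag{1}
$$

The proof in [2] separates the vertices of the cell containing $x$ from the other nodes. In the plane, the other nodes are divided into three groups and handled by geometric case distinctions. A grid-free argument of the same kind appears in the work of Shi and Liao [4] on Gaussian weights and Hölder targets. They split the error into near and far parts at twice the covering radius, bound the denominator of the weights from below, and estimate the far part through the supremum norm of the target. In both arguments the far nodes leave a remainder proportional to $M$. Two questions arise:

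1. Can Theorem A be proved without splitting the error and estimating a tail?
2. Are its remainder terms needed?

We show that the splitting and the remainders can both be dropped. The two ingredients are known, and each is verified below where it is used. Reducing the error of a positive operator to a moment of its weights goes back to Popoviciu [5] and to Shisha and Mond [6]. Controlling an exponentially weighted mean through the function $se^{s+1}$ occurs in the work of Kim, Papamakarios and Mnih [7] on the Lipschitz constant of self-attention. The contribution here is to combine them into a direct proof of a stronger form of Theorem A.

Section 2 describes the results. Section 3 treats exact interpolation, and Section 4, which is independent of it, proves Theorem A. Examples and a conclusion follow in Sections 5 and 6.

## 2. The main results

Theorem 1 gives the existence and uniqueness of $N_e$, with the threshold used in [2], together with a bound for $|N_e-N_a|$. It contains Theorems 1 and 2 of [2], and its proof needs no matrix perturbation lemma.

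The principal result is Theorem 2. If every point of $K$ is within $h/2$ of a node, then

$$
|f(x)-N_a(x,A)|\le2\omega(f,h)
$$

as soon as $A$ reaches an explicit threshold that does not depend on $f$. The proof applies the same estimate to all the differences $f(x)-f(x_j)$. It uses no bound for $f$, for an individual weight, or for the denominator of the weights. Corollary 1 checks that the thresholds (1) are admissible, which gives Theorem A in full.

## 3. Exact interpolation networks and their relation to approximate ones

Put

$$
t=\min_{i\ne j}\rho(x_i,x_j),\qquad \eta=me^{-At},\qquad F=\max_{i,j}|f_i-f_j|.
$$

We apply the usual maximum argument for diagonally dominant systems to the differences $c_i-f_i$.

**Theorem 1.** *If $A>(\ln m)/t$, then the matrix $\big(g_j(x_i,A)\big)_{i,j=0}^m$ is invertible, and the unique exact interpolation network satisfies*

$$
|N_e(x,A)-N_a(x,A)|\le\frac{\eta F}{1-\eta},\qquad x\in\mathbb R^d.\tag{2}
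$$

**Proof.** The hypothesis says that $\eta<1$. After the denominator is cleared, the equation $\sum_jc_jg_j(x_i,A)=f_i$ becomes

$$
c_i-f_i=\sum_{j\ne i}e^{-A\rho(x_i,x_j)}(f_i-c_j).
$$

For any solution of this system, $E=\max_j|c_j-f_j|$ therefore satisfies $E\le\eta(F+E)$, that is, $E\le\eta F/(1-\eta)$. In particular, zero data admit only the zero solution, so the matrix is invertible. Finally, $|N_e-N_a|\le\sum_j|c_j-f_j|\,g_j\le E$. $\square$

Since $F\le\sum_j|f_j|$, inequality (2) implies the bound $\frac{2\eta}{1-2\eta}\sum_j|f_j|$ of [2, Theorem 2] whenever $2\eta<1$, which is the range considered there.

## 4. Uniform approximation by approximate interpolation networks

All dimensions are treated together.

**Theorem 2.** *Let $h>0$, and suppose that every point of $K$ is within distance $h/2$ of a node. If $s=Ah/2$ satisfies*

$$
se^{s+1}\ge m,\tag{3}
$$

*then, for all $f\in C(K)$ and $x\in K$,*

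$$
|f(x)-N_a(x,A)|\le2\omega(f,h).\tag{4}
$$

**Proof.** Fix $x$ and put $u_j=A\big(\rho(x,x_j)-h\big)$, so that $g_j(x,A)=e^{-u_j}/\sum_ie^{-u_i}$. The segment from $x$ to $x_j$ lies in $K$ and can be cut into at most $1+\rho(x,x_j)/h=2+u_j/(Ah)$ pieces of length at most $h$. Across each piece, $f$ changes by at most $\omega(f,h)$. Hence

$$
|f(x)-N_a(x,A)|\le\sum_{j}g_j(x,A)\,|f(x)-f(x_j)|
\le\left(2+\frac{\sum_ju_je^{-u_j}}{Ah\sum_je^{-u_j}}\right)\omega(f,h).
$$

A nearest node has $u_j\le-s$, and $ue^{-u}\le1/e$ for every real $u$ because $u\le e^{u-1}$. Thus, by (3),

$$
\sum_{j=0}^m u_je^{-u_j}\le-se^{s}+\frac me\le0.\qquad\square
$$

We now specialize to grids.

**Corollary 1.** *Let $K\subset\mathbb R^d$ be a box, with the uniform grid of order $n$ as nodes, and let $h=\operatorname{diam}(K)/n$. Then (4) holds under each of the following conditions:*

(i) *$d=1$ and $A\ge n/h$;*

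(ii) *$d=2$ and $A\ge2n/h$;*

(iii) *$d$ is arbitrary and $A\ge2d\ln(n+1)/h$.*

*In particular, Theorem A holds with the thresholds (1).*

**Proof.** Rounding each coordinate to a nearest grid value moves a point of $K$ by at most $h/2$. It remains to check (3), with $m=(n+1)^d-1$.

(i) If $s\ge n/2$, then $se^{s+1}\ge ne/2>n=m$.

(ii) If $s\ge n$, then $se^{s+1}\ge n(n+2)=m$.

(iii) If $s\ge\ln(m+1)$, then $se^{s+1}\ge(e\ln2)(m+1)>m$.

In (1) we have $A^*=n/h$ for $d=1$, and $A^*\ge3n^2/p\ge3n/h$ for $d=2$. So $A>A^*$ implies (i) or (ii). The bound $2\omega(f,h)$ is no larger than either bound in Theorem A. $\square$

**Remark.** This also closes a gap in the original bivariate proof. Let $P$ and $Q$ be the lower left and lower right vertices of an interior cell, and let $R$ be the node immediately below $Q$. Case c in the proof of [2, Theorem 4] asserts a positive lower bound for $\rho(x,R)-\rho(x,P)$. For square cells, the point $x=Q$ falls under that case, and the difference is zero there. By Corollary 1, the theorem and its threshold are nevertheless correct.

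## 5. Numerical examples

Consider the two targets used in [2]. For $\sin x$ on $[0,\pi]$ we have $\omega(f,h)\le h$, and for $\sqrt x$ on $[0,5]$ we have $\omega(f,h)\le\sqrt h$. Corollary 1(iii) bounds the uniform errors by $2\pi/n$ and $2\sqrt{5/n}$, respectively, once $A(b-a)\ge2n\ln(n+1)$. Table 1 evaluates these formulas, rounded upward.

**Table 1.** Thresholds for $A(b-a)$ and guaranteed error bounds.

| $n$ | Threshold from (1) | Threshold from (iii) | Bound for $\sin x$ | Bound for $\sqrt x$ |
|---|---|---|---|---|
| 5 | 25 | 18 | 1.257 | 2.000 |
| 10 | 100 | 48 | 0.629 | 1.415 |
| 30 | 900 | 207 | 0.210 | 0.817 |
| 50 | 2500 | 394 | 0.126 | 0.633 |

## 6. Conclusion

Both Jackson-type inequalities of [2] follow from the single fact that $\sum_ju_je^{-u_j}\le0$: the term of a nearest node outweighs all the positive terms. The resulting estimate $2\omega(f,h)$ has no remainder and holds for scattered nodes in compact convex sets of any dimension. On uniform grids, a parameter $A$ of order $n\ln n$ is enough, in place of order $n^2$.
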